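# Quadratic Superadditivity of the Information per Opening in Partially Observed Signal Transduction Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

A receptor can be modeled as a Markov chain with $n$ states and $k$ input-sensitive transitions, of which the cell sees only whether an ion channel is open. We ask how much information one opening can carry. For the exact channel, with any input process confined to an $r$-fold range, we prove an upper bound of $k\min\{k,\sqrt{n+1}\}\log r$ nats, plus a remainder that is polynomial in $n$ and doubly logarithmic in the spread of the rates. As $r\to\infty$, suitably chosen receptors attain the leading term within a constant factor whenever $n\ge 2k+2$. In particular, receptors with $O(k^2)$ states that obey detailed balance, and whose sensitive transitions are all hidden, reach $\big(\binom k2+1-o(1)\big)\log r$ nats per opening, although steady-state sensitivity suggests a limit of $k\log r$. In the linear noise approximation, the normalized signal-to-noise ratio at every frequency is at most $100k^2\max\{1,K\}$ times the opening rate, where $K\le n$ measures the driving of hidden cycles. This bound is also sharp up to a constant.

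## I. Introduction

A cell learns about its surroundings through receptor proteins, whose changes of conformation are accelerated by a ligand or by light. Most of these changes are invisible to the cell. The acetylcholine receptor, for instance, may bind and release its ligand many times before its pore opens once.

Such a receptor is described by a directed graph. Some edges are *sensitive*, meaning that their rates depend on the input $X$. Some are *observable*, meaning that they change the output $Z$. The other edges are *hidden*.

The fully observed channel is comparatively well understood. Thomas and Eckford found the capacity of two-state receptors [2], [3]. For general graphs, Eckford and Thomas showed that the information rate under IID inputs tends, in the continuous-time limit, to the flux through the sensitive edges times a relative entropy [4]. The partially observed channel has a hidden Markov output, and has been studied through numerical estimates and bounds for particular receptors [4], [5].

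Hessler, Eckford and Thomas [1] approached it with a linear noise approximation. In a three-state chain they found that two sensitive edges can give more spectral efficiency than the sum of what each gives alone. This raises a general question. If hidden transitions may be arbitrarily fast, how much information can $k$ sensitive edges deliver through one observable event, and how superadditive can it be?

Two lines of work bear on this question. Owen and Horowitz [6] bound the steady-state logarithmic sensitivity of any kinetic scheme by the number of states with a sensitive exit, much as Hellman and Cover [7] bound the performance of finite-memory tests. An $r$-fold change of input therefore changes a stationary probability by at most a factor $r^k$. A Poisson channel with that contrast carries at most $k\log r$ nats per count, which suggests a linear law. Separately, finite-frequency fluctuation-response inequalities [8], [9] bound the signal-to-noise ratio by dynamical activity. That activity includes the hidden sensitive edges, and can be arbitrarily large compared with the opening rate.

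We show that the law is quadratic. For the exact channel at high contrast, with enough states and with rates polynomial in $r$, the largest coefficient of $\log r$ in the information per opening lies between $\binom k2+1$ and $k^2$. Thus one sensitive edge gives at most $\log r$ to leading order, while three can give $4\log r$. The excess comes from time-varying inputs, which reuse the same edges on many time scales. The linear noise approximation need not reproduce exact information rates [10], so we treat it separately, and obtain a quadratic law there as well.

## II. System model

### A. Physical model

The receptor state $Y(t)$ moves on a strongly connected directed graph with $n$ vertices. Given the input path, it is a Markov process in which edge $e$ has rate
$$q_e(x)=\alpha_e+\beta_e x>0,\qquad \alpha_e,\beta_e\ge0 .$$
The edge is sensitive if $\beta_e>0$, and $k$ is the number of sensitive edges. The input $X(t)$ is any measurable random process with values in $[1,r]$. It is chosen without feedback and independently of $Y(0)$. We let $\Lambda\ge3$ be an upper bound on all ratios $q_e(x)/q_{e'}(x')$.

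A nonempty proper subset $O$ of the states is *open*, and $Z(t)=\mathbf 1_O(Y(t))$. An edge is observable if it changes $Z$. Let $N_T$ be the number of openings in $[0,T]$. In the spirit of capacity per unit cost [11], the *information per opening* is
$$\iota=\limsup_{T\to\infty}\frac{I(X_0^T;Z_0^T)}{E N_T}.$$
Logarithms are natural.

### B. Linear noise approximation

Fix a mean input $\bar x$, with generator $L$ and stationary law $\pi$. For $e=(y\to z)$, let $J_e=\pi_yq_e(\bar x)$ be the flux, $\zeta_e=\mathbf e_z-\mathbf e_y$ the stoichiometry vector, and $\theta_e=\beta_e\bar x/q_e(\bar x)\in[0,1]$ the sensitivity. Let $J$ be the total flux of openings.

For $N$ receptors and a Gaussian relative input fluctuation $\xi$ with spectrum $S_\xi$, the approximation of [1] takes the form
$$d\mathbf Y=\Big(L^{\mathsf T}\mathbf Y+\xi\sum_eJ_e\theta_e\zeta_e\Big)dt+N^{-1/2}\sum_e\sqrt{J_e}\,\zeta_e\,dW_e .$$
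The output $\mathbf 1_O^{\mathsf T}\mathbf Y$ has spectral efficiency $\frac12\log\big(1+NS_\xi(\omega)F(\omega)\big)$. Here, for $\omega\ne0$,
$$F(\omega)=\frac{\big|\sum_eJ_e\theta_e\Delta_e\big|^2}{\sum_eJ_e|\Delta_e|^2},\qquad \Delta_{yz}=i\omega(h_z-h_y),\qquad h=(i\omega-L)^{-1}\mathbf 1_O. \tag{1}$$

The *affinity* of a directed simple cycle is the logarithm of the product of its forward rates divided by the product of its reverse rates. It is infinite if a reverse edge is missing. Define
$$K=\max_{\text{cycles of hidden edges}}\min\{\text{length},\ \text{affinity}\},$$
with $K=0$ if there is no such cycle. Always $K\le n$, and detailed balance implies $K=0$.

## III. Results

**Theorem 1.** *There is an absolute constant $C$ such that, for every receptor, every input with values in $[1,r]$, and every $T$,*
$$I(X_0^T;Z_0^T)\le(1+EN_T)\Big[k\min\{k,\sqrt{n+1}\}\log r+Cn^2\log(n\log\Lambda)\Big].$$

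Independent receptors with a common input have conditionally independent outputs. The information received by a population is therefore at most the sum of these bounds.

**Theorem 2.** *Let $k=sm$ for positive integers $s,m$, and put $D=\binom m2+1$. There is a constant $C_k$ with the following property. For every sufficiently large $r$ there are a receptor with $k$ sensitive edges and $k+D+2$ states, and a two-valued input in $[1,r]$, such that*
$$\iota\ge sD\log r-C_k\log\log r .$$
*The sensitive edges are all hidden, and $\Lambda\le r^{C_k}$. The graph is a tree, so detailed balance holds at every fixed input.*

Taking $m=k$ gives the coefficient $\binom k2+1$. For any $n\ge2k+2$, apply the theorem with $m=\min\{k,\lfloor\sqrt{n/2}\rfloor\}$ and $s=\lfloor k/m\rfloor$. This uses at most $k$ sensitive edges and $n$ states, and gives $sD\ge km/8$. Among such receptors with rates polynomial in $r$, the optimal coefficient of $\log r$ is thus within absolute constant factors of $k\min\{k,\sqrt n\}$.

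**Theorem 3.** *In the linear noise approximation, every receptor satisfies*
$$F(\omega)\le100\,k^2\max\{1,K\}\,J\qquad(\omega\ne0),$$
$$\limsup_{\omega\to0}F(\omega)\le k^2J,\qquad \lim_{\omega\to\infty}F(\omega)\le J/2 .$$
*Conversely, for every $k\ge1$ some receptor with $K=0$ has $F(\omega)\ge k^2J/3$ at some frequency. For every $k\ge1$ and $m\ge3$, some receptor with $K=m$ and $n=k+m+1$ has $F(\omega)\ge ck^2mJ$ at some frequency, where $c>0$ is absolute.*

The upper bounds in Theorem 3 remain true if $k$ counts only the states with a sensitive exit. Consequently the supremum of $F/J$ over $n$-state receptors and frequencies has order $n^3$.

### A. Proof of Theorem 1

Put $\rho=\log r$ and $\kappa=\min\{k,\sqrt{n+1}\}$. Choose the time unit so that the largest rate is $1/n$. Every total exit rate is then at most $1$.

A *dwell* is a maximal interval on which $Z$ is constant. As in converses for timing channels [12], we bound the information one dwell at a time.

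Fix an input path and a dwell that starts at time $0$ in state $y_0$. Let $V$ be the set of states it can visit, and let $k_V$ count the sensitive edges with tail in $V$. Let $p_u(y)$ be the probability that the dwell is still in progress at time $u$ and is in state $y$, with $p_u=0$ for $u<0$. Write $q_e(u)$ for the rate at time $u$. The dwell ends at time $t$ through an edge $o$, with tail $y_o$, with density
$$\varphi_o(t)=p_t(y_o)q_o(t).$$

Fix $o$ and $t$. At *scale* $a=0,1,2,\dots$, put $\lambda_a=4^{-a}$ and define the *loads*
$$m_y(a)=\int e^{-\lambda_a|u-t|}p_u(y)\,du,\qquad f_e(a)=\int e^{-\lambda_a|u-t|}p_u(y_e)q_e(u)\,du$$
for states $y\in V$ and edges $e$ with tail $y_e\in V$. We represent the initial condition by an extra edge $*$ into $y_0$, with load $f_*(a)=e^{-\lambda_at}$. The *rise* of a load $v$ between scales $a\le b$ is
$$R_v(a,b)=\log\frac{v(b)}{f_o(b)}-\log\frac{v(a)}{f_o(a)} .$$

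If the exit density has a sharp peak at $t$, some other load must rise as the window widens. The next lemma limits the total rise available.

**Lemma 1.** *Let $t\ge1$ and $a^*=\lfloor\log_4t\rfloor$. Let $\mu\ge0$ be the least number such that $R_v(a,b)\ge-\mu$ for all loads $v$ and all $a\le b\le a^*$. Then*
$$\log\big(t\varphi_o(t)\big)\le\kappa k_V\rho+Cn^2(\log n+\mu).$$

*Proof.* **Flow balance.** For $A\subseteq V$, let $\mathrm{in}_a(A)$ and $\mathrm{out}_a(A)$ be the total loads of the edges entering and leaving $A$. These include $*$ and the edges that end the dwell. Put $\mathrm{mass}_a(A)=\lambda_a\sum_{y\in A}m_y(a)$. Integrating the master equation by parts gives
$$|\mathrm{in}_a(A)-\mathrm{out}_a(A)|\le\mathrm{mass}_a(A). \tag{2}$$

For $w<u$, the probability $p_u(A)$ is at most $p_w(A)$ plus the inflow during $(w,u]$. Averaging over $w$ with density $\lambda_be^{-\lambda_b(u-w)}$ gives
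$$p_u(A)\le e^{\lambda_b|u-t|}\big(\mathrm{mass}_b(A)+\mathrm{in}_b(A)\big).$$
For $a<b$ we have $2\lambda_a/(\lambda_a-\lambda_b)\le3$, and hence
$$\mathrm{mass}_a(A)\le3\big(\mathrm{mass}_b(A)+\mathrm{in}_b(A)\big). \tag{3}$$

**Tracing the flow upstream.** At each scale $a\le a^*$, run the following search, which resembles the cycle hierarchy of Freidlin and Wentzell [13]. Begin with $A=\{y_o\}$ and repeat:

- If $\mathrm{in}_a(A)<\mathrm{mass}_a(A)$, stop. Let $z(a)$ be a state of $A$ with the largest load.
- Otherwise pick an edge entering $A$ with the largest load. If it is $*$, stop and put $z(a)=*$. If not, add its tail to $A$.

When an edge $e$ is picked, (2) gives $\mathrm{out}_a(A)+\mathrm{mass}_a(A)\le3n^2f_e(a)$. For $b\ge a$ it also gives $f_e(b)\le\mathrm{out}_b(A)+\mathrm{mass}_b(A)$. Since $\lambda_b\le\lambda_a$,
$$R_{f_e}(a,b)\le c_n+\max_vR_v(a,b),\qquad c_n=\log(3n^2), \tag{4}$$
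where $v$ ranges over the loads of states in $A$ and of edges with tail in $A$.

List the loads in the order in which the search meets them. The list begins with $f_o$, then $m_{y_o}$, then the other edges leaving $y_o$. It continues with each picked edge, its tail, and the other edges leaving that tail.

Let $I_e(a,b)$ be the interval between the rises of $f_e$ and $m_{y_e}$. Since $f_e/m_{y_e}$ is an average of $q_e$, this interval has length at most $\rho$, and is a point if $e$ is insensitive. Together with (4), this yields:

> **(P)** The running maximum of the listed rises starts at $0$. It increases by at most $c_n$ at each of at most $n$ picked edges. Every other increase takes place within the interval $I_e(a,b)$ of a sensitive edge, when the second of its two loads is listed.

**The total rise.** Let $a_e$ be the first scale at which a sensitive edge $e$ is listed. Number these edges by increasing $a_e$, breaking ties by their order in the list.

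Suppose $e$ has number $j$. Every sensitive edge listed before it at scale $a_e$ has a smaller number. By (P), for every $b\ge a_e$, the rises from $a_e$ to $b$ of its first and second listed loads are at most
$$(j-1)\rho+nc_n\qquad\text{and}\qquad j\rho+nc_n. \tag{5}$$
These bounds sum to at most $k_V^2\rho+2k_Vnc_n$.

**Blocks of scales.** Put $a_1=0$. Let $b_l\le a^*$ be the last scale with $z(b_l)=z(a_l)$, and put $a_{l+1}=b_l+1$. This divides the scales into at most $|V|+1\le n$ blocks.

Consider a block $[a,b]$ with $z=z(a)=z(b)$, and write $m_*=f_*$. We claim that
$$\lambda_am_z(a)\le6n\,\lambda_bm_z(b).$$
This is trivial if $a=b$. Otherwise, if $z$ is a state, apply (3) to the final set of the search at scale $b$. If $z=*$, use the fact that $\lambda e^{-\lambda t}$ decreases for $\lambda\ge1/t$.

Let $G_l$ be the length of $[0,\infty)\cap\bigcup_eI_e(a_l,b_l)$, where $e$ ranges over the sensitive edges listed at scale $a_l$. The load $m_z$ is listed at that scale, so (P) gives
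$$\log\frac{\lambda_{a_l}f_o(a_l)}{\lambda_{b_l}f_o(b_l)}\le R_{m_z}(a_l,b_l)+\log6n\le G_l+nc_n+\log6n. \tag{6}$$

Let $S_l$ be the sum of the positive parts of both endpoints of these intervals. Clearly $G_l\le S_l$. The integral of $2w\,dw$ over a subset of $[0,\infty)$ of length $G_l$ is at least $G_l^2$. Each interval has length at most $\rho$, so $G_l^2\le\rho S_l$ as well.

For a fixed load, the positive part of its rise on a block is at most its rise plus $\mu$. Its rise on each intervening stretch of scales is at least $-\mu$. Rises add along consecutive stretches, so (5) yields
$$\sum_lS_l\le k_V^2\rho+k_V\Gamma,\qquad \Gamma=2nc_n+4n\mu. \tag{7}$$

**The finest scale.** Since $p_u(y_o)\ge e^{-(u-t)}p_t(y_o)$ for $u\ge t$,
$$\varphi_o(t)\le2e^{G_0}f_o(0),\qquad G_0=\log^+\frac{q_o(t)m_{y_o}(0)}{f_o(0)}\le\rho .$$
If $G_0>0$, then $o$ is sensitive edge number $1$, and $R_{m_{y_o}}(0,b)\le\rho-G_0$. This improves (5) by $G_0$. So (7) still holds when we include a term $S_0=G_0$.

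There are now at most $n+1$ terms. Using either $G_l\le S_l$, or $G_l^2\le\rho S_l$ and Cauchy–Schwarz, we obtain
$$\sum_{l\ge0}G_l\le\kappa(k_V\rho+\Gamma).$$
Between consecutive blocks, $\lambda_af_o(a)$ falls by at most a factor $4$. At the last scale it is at most $4/t$. Summing (6) proves the lemma. ∎

**Lemma 2.** *There is a law $Q$, independent of the input and of $y_0$, such that the joint law $P$ of the exit edge and the dwell length $\Theta$ satisfies*
$$D(P\|Q)\le\kappa k_V\rho+Cn^2\log(n\log\Lambda).$$

*Proof.* For a nonzero finite measure $\sigma$ on the line, write $\sigma_\lambda(t)=\int e^{-\lambda|u-t|}\sigma(du)$. On an interval $I$ of length $1/\lambda$ we have $\sigma_\lambda\ge\sigma(I)/e$. Summing over a partition into such intervals gives
$$\int e^{-\lambda|t-u|/2}\,\frac{\sigma(dt)}{\sigma_\lambda(t)}\le C\qquad\text{for every }u. \tag{8}$$

Let $\nu$ be another such measure, and let $\lambda\ge4\lambda'$. The logarithm of $\sigma_{\lambda'}/\nu_{\lambda'}$ has Lipschitz constant at most $2\lambda'\le\lambda/2$. Applying Fubini's theorem and (8) twice,
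$$\int\frac{\nu_\lambda}{\sigma_\lambda}\,\frac{\sigma_{\lambda'}}{\nu_{\lambda'}}\,d\sigma\le C\int\frac{\sigma_{\lambda'}}{\nu_{\lambda'}}\,d\nu\le C^2\sigma(\mathbb R).$$

Take $\sigma(dt)=\varphi_o(t)dt$ and sum over $o$. With rises evaluated at the random exit edge and time, we get $Ee^{-R_v(a,b)}\le C^2$ for every load and every $a<b$. There are at most $n^2$ loads, and for $\Theta\ge1$,
$$e^\mu\le(1+a^*)^4\Big(1+\sum_v\sum_{a<b}(1+b)^{-4}e^{-R_v(a,b)}\Big).$$
By Jensen's inequality,
$$E[\mu;\Theta\ge1]\le C\log n+C\,E\log\log(3+\Theta).$$

From any state and under any input, the dwell ends within unit time with probability at least $e^{-1}(n\Lambda)^{-n}/n!$. Hence $E\Theta\le(n\Lambda)^{Cn}$, and $E\log\log(3+\Theta)\le C\log(n\log\Lambda)$.

Let $Q$ choose a uniform edge and an independent time with density proportional to $1/\big((1+t)\log^2(3+t)\big)$. The bound follows from Lemma 1 for $t\ge1$, and from $\varphi_o\le1$ for $t<1$. ∎

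To finish the proof of Theorem 1, extend the input by a constant after time $T$. Reveal $Y(0)$, together with the length and exit edge of every dwell that begins in $[0,T]$. This record determines $Z_0^T$. Whether a further dwell is included, and where it starts, are determined by the preceding record.

The mutual information is at most the mean divergence of this record from one whose entries are drawn independently from $Q$. By the chain rule, each dwell contributes at most the bound in Lemma 2. There are at most $N_T+1$ closed dwells and at most $N_T+1$ open dwells. The numbers of sensitive edges with closed and with open tails sum to $k$. The theorem follows. ∎

### B. Proof of Theorem 2

In this subsection the constants $c,C$ depend only on $k$. We may assume that $r$ is a large power of two.

**The receptor.** Put
$$R=r^{k+1},\qquad B=R^{D+k+4},\qquad \tau_0=R,\qquad \tau_d=R^{d-k}\quad(1\le d\le k).$$
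The sensitive edges lie on a binding chain $0\rightleftharpoons1\rightleftharpoons\cdots\rightleftharpoons k$. The edge $d\to d+1$ has rate $x/(R\tau_d)$, and the edge $d\to d-1$ has rate $1/\tau_d$.

List the pairs $(d,h)$ of multiples of $s$ with $s\le h<d\le k$, first by increasing $h$ and then by decreasing $d$. Append $(k,k)$. Call the resulting pairs $(d_j,h_j)$, for $1\le j\le D$.

Attach a desensitized state, *store* $j$, to state $d_j$. It is entered at rate $b_j/\tau_{d_j}$ and returns to $d_j$ at rate $1/T_j$, where
$$T_j=B^j,\qquad b_jT_j=R^{j+d_j+1}\le B/R^3 .$$
The only open state is attached to state $0$. Its closing rate is $1$, and its opening rate $\eta\le1/R$ will be fixed below.

**The modes.** Mode $0$ is the constant input $1$, and mode $D$ is the constant input $r$. For $0<j<D$, mode $j$ has baseline $1$ and periodic pulses of height $r$. The pulses have width $\tau_{d_j-1}$ and period $\tau_{d_j-1}r^{d_j-h_j}\le\tau_{d_j}$. Modes are played in *slots* of length $R$, which is a multiple of every period.

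A *trip* is a maximal stay in $\{1,\dots,k\}$. Each jump of a trip is upward with probability at most $r/R$. So a trip has mean duration $O(1)$ and ends in store $j$ with probability $O(b_j)$, whatever its starting state.

Write $(R^j/T_j)\,w_j(u)$ for the rate at which a receptor in state $0$ at time $u$ starts trips that end in store $j$.

**Lemma 3.** *Always $w_j\le Cr^k$. The average of $w_j$ over a slot of mode $j$ is at least $cr^{h_j}$. Its average over a slot of any mode $j'<j$ is at most $Cr^{h_j-s}$.*

*Proof.* Write $(d,h)=(d_j,h_j)$. A trip that reaches store $j$ without climbing directly uses at least $d+1$ upward steps, counting the first. Summing over such paths, they contribute at most $Cr^{d+1}/R\le C$ to $w_j$.

The total exit rate from a chain state $l\ge1$ lies between $1/\tau_l$ and $2/\tau_l$. The direct climb therefore contributes at most
$$E\prod_{l=0}^{d-1}x(u+\sigma_1+\dots+\sigma_l), \tag{9}$$
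where the $\sigma_l$ are independent exponential variables with means $\tau_l$. It contributes at least $c$ times the same expression with the means halved. In particular $w_j\le Cr^k$.

In mode $j<D$, a fraction $r^{h-d}/2$ of the times $u$ lie in the first half of a pulse. For these times, all $d$ factors in (9) equal $r$ with probability at least $c$. This gives the lower bound. For mode $D$ the lower bound is immediate.

The upper bound concerns a slot of an earlier mode. Replacing the input after the slot by the periodic continuation of that mode changes the average of (9) by $O(r^k/R)$. This settles mode $0$.

Now let the earlier mode be $(d',h')$. Each factor with $l\ge d'$ has conditional mean $O(1)$, because the mean of $\sigma_l$ is at least the period and the mode has mean at most $2$. Integrate these factors out, beginning with the last. By Hölder's inequality, the product of the remaining factors has average at most
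$$1+r^{\min\{d,d'\}+h'-d'} .$$
By the ordering of the pairs, either $h'\le h-s$, or $h'=h$ and $d'\ge d+s$. In both cases the exponent is at most $h-s$. ∎

**The waveform.** We nest the modes in a Cantor-like pattern, in the spirit of constructions of singular parabolic measures [14]. Let $\ell$ be the largest power of two not exceeding $r^s/\log r$, and put $L_j=RT_j$. Let $W_0$ be one slot of mode $0$. For $j\ge1$, the waveform $W_j$ has two parts:

- a *loading part*, which plays mode $j$ for time $(\ell-1)L_j$;
- a *release part*, which repeats $W_{j-1}$ for time $L_j$.

All the lengths divide as required.

**Lemma 4.** *For any distribution of the state at the start of $W_j$, the expected times $H^-$ and $H^+$ spent in state $0$ during the loading and release parts satisfy $H^-\le CH^+/\log r$. For $j=D$, also $H^+\ge1$.*

*Proof.* Write $h=h_j$. Let $A$ contain all states except the stores with index greater than $j$. Let $M$ be the probability of being in $A$ when the release part begins.

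Trips start at rate at most $1$, and each ends outside $A$ with probability $O(R^{-3}/T_j)$. The waveform has length at most $R^2T_j$. Thus a receptor in $A$ leaves it during the waveform with probability $O(1/R)$. In particular, the probability of $A$ is at most $2M$ throughout the loading part.

State $0$ has exit rate at most $2/R$. Its probability $p(u)$ therefore satisfies
$$p(u')\ge e^{-4}p(u)\qquad(u\le u'\le u+2R). \tag{10}$$

*Loading.* Compare each slot with the preceding one, using (10) and Lemma 3. The expected number of trips from $0$ to store $j$ that start in the loading part is at least
$$c\,(R^j/T_j)\,r^h\,(H^--2MR).$$
Each such trip is followed by a departure from the store within the loading part, except possibly one, in which case the receptor is in $A$ when that part ends. So the same expectation is at most $2M\ell L_j/T_j+M$. Since $L_j\ge R^{j+1}r^h$,
$$H^-\le\frac{CM\ell L_j}{R^jr^h}. \tag{11}$$

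*Release.* Start the release part from any state in $A$, and kill the receptor when it leaves $A$. Inequality (10) still holds. The expected lifetime within this part is at least $L_j/2$. Let $H$ be the expected time in state $0$. We bound the rest of the lifetime.

- The open state and the trips starting from $0$ take expected time $O(1+H)$.
- The store sojourns following those trips take expected time at most $\sum_{i\le j}R^i\int p\,w_i\le CR^jr^{h-s}(H+R)$. For $i<j$ we used $w_i\le Cr^k$. For $i=j$ we used Lemma 3 and (10), comparing each slot with the next; only modes earlier than $j$ occur here.
- The remaining trips start from a store or are already in progress. Their expected number is at most $1+L_j/B$. Each takes expected time $O(B/R^3)$, including any store sojourn that follows it. Their total is $O(L_j/R^3)$.
- A store sojourn already in progress takes expected time at most $T_j=L_j/R$.

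For large $r$ it follows that $L_j/4\le CR^jr^{h-s}(H+R)$. Since $R^{j+1}r^{h-s}\le L_j/R$, the term $R$ can be absorbed. The Markov property then gives
$$H^+\ge\frac{cML_j}{R^jr^{h-s}}. \tag{12}$$
By (11) and (12), $H^-\le C\ell r^{-s}H^+\le CH^+/\log r$. For $j=D$ we have $M=1$, and (12) gives $H^+\ge1$. ∎

Mode $0$ occupies a fraction $\ell^{-D}$ of $W_D$. Every other time lies in the loading part of a copy of some $W_j$. Summing Lemma 4 over these copies shows that a fraction at least $1-C/\log r$ of the expected time in state $0$ falls within mode $0$.

**The input.** Let $P=\ell L_D$ be the length of $W_D$. Divide time into frames of length $T_{\rm f}=(rP+1)P$. In each frame draw an independent shift $U$, uniform on $[0,P)$. Play the input $1$ for time $U$, then $rP$ copies of $W_D$, and then the input $1$ until the frame ends. Put $\eta=1/(rT_{\rm f})$. All rates now lie between $r^{-C}$ and $r^C$.

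Let $\mathcal G_U$ be the set of mode-$0$ times in these copies. Let $\vartheta$ be the expected number of openings in the frame, which is $\eta$ times the expected time in state $0$.

Each copy contributes at least $1$ to that time, so the padding accounts for at most a fraction $1/r$ of it. The expected number of openings after the first is at most $\vartheta\eta T_{\rm f}=\vartheta/r$. Hence, with probability at least $\vartheta(1-C/\log r)$, the frame contains an opening and its first opening lies in $\mathcal G_U$.

For each fixed $t$, however, $\Pr(t\in\mathcal G_U)\le\ell^{-D}$. The binary divergence satisfies $d(p\|q)\ge p\log(1/q)-\log2$. Apply this to the posterior and prior of $U$, for each output with an opening in the frame. We obtain
$$I(U;Z)\ge\vartheta(1-C/\log r)\,D\log\ell-\vartheta\log2\ge\vartheta\,(sD\log r-C\log\log r).$$
The shifts are independent, so the information in a sequence of frames is at least the sum of these terms. ∎

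### C. Proof of Theorem 3

We may take $\omega>0$. Put $g=i\omega h-\mathbf 1_O=Lh$ and $S=\sum_eJ_e|\Delta_e|^2$. Then
$$\sum_zq_{yz}\Delta_{yz}=i\omega g_y,\qquad\text{and}\qquad \Delta_{yz}=g_z-g_y\ \text{ on hidden edges}. \tag{13}$$
Fix a state $y$, and put $\chi_y=\sum_zJ_{yz}\theta_{yz}\Delta_{yz}$ and $K_1=\max\{1,K\}$. At most $k$ states have a sensitive exit, so the main bound will follow from
$$|\chi_y|\le10\sqrt{K_1JS}. \tag{14}$$

**Excursions.** Consider an excursion that leaves $y$ at time $0$ and returns at time $\tau$. Let $\mathbf E$ denote integration over excursions, with the first edge $y\to z$ given weight $J_{yz}$. By stationarity, the number of traversals of any edge $e$ has $\mathbf E$-integral $J_e$. Define
$$W=\sum_{\text{jumps at }u\in[0,\tau]}e^{-i\omega u}\Delta_{e(u)}-\int_0^\tau i\omega e^{-i\omega u}g_{Y(u)}\,du .$$
By (13), $W$ is the first increment plus a stopped martingale of mean zero. Writing $\theta$ for the sensitivity of the first edge,
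$$\mathbf EW=i\omega\pi_yg_y,\qquad \mathbf E[\theta W]=\chi_y,\qquad \mathbf E|W|^2=S .$$

Call the excursion *silent* if all its edges are hidden, and *loud* otherwise. Every loud excursion contains an opening, so the loud excursions have total weight at most $J$. By Cauchy–Schwarz, $\mathbf E[|W|;\text{loud}]\le\sqrt{JS}$. On a silent excursion, $W$ telescopes to $g_y(e^{-i\omega\tau}-1)$.

Let $\nu(dt)$ be the weight of silent excursions with $\tau\in dt$, and put
$$\psi(w)=\pi_yw+\int(1-e^{-wt})\,\nu(dt),\qquad A=\int|1-e^{-i\omega t}|\,\nu(dt).$$
The preceding identities give
$$g_y\psi(i\omega)=\mathbf E[W;\text{loud}],\qquad |\chi_y|\le|g_y|A+\sqrt{JS}. \tag{15}$$
To prove (14), it now suffices to show that $A\le9\sqrt{K_1}\,|\psi(i\omega)|$.

**Conditioning on silence.** Consider the strongly connected component of $y$ in the graph of hidden edges. If it is $\{y\}$, then $A=0$. Otherwise let $a(z)$ be the probability of reaching $y$ silently from $z$, with $a(y)=1$. Give the component the rates $\tilde q_{zz'}=q_{zz'}a(z')/a(z)$, and call the resulting generator $\tilde L$.

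This transformation preserves cycle affinities. Normalize its invariant measure by $\tilde\pi_y=\pi_y$. Its excursions from $y$ then have length measure $\nu$.

For complex $u$, put $\mathcal E(u)=-\langle u,\tilde Lu\rangle_{\tilde\pi}$. We claim that
$$|\operatorname{Im}\mathcal E(u)|\le K\operatorname{Re}\mathcal E(u). \tag{16}$$
We use the isoperimetric argument of Ohga, Ito and Kolchinsky [15]. Let $\tilde J_e$ be the stationary fluxes, and let $\bar e$ be the reverse of $e$. Then $\operatorname{Re}\mathcal E(u)=\frac12\sum_e\tilde J_e|\nabla_eu|^2$.

Decompose the positive net currents into weighted simple cycles. Up to sign, $\operatorname{Im}\mathcal E(u)$ is twice the weighted sum of the signed areas of the polygons traced by $u$ along these cycles. On an edge of such a cycle put
$$t_e=\frac{\tilde J_e-\tilde J_{\bar e}}{\tilde J_e+\tilde J_{\bar e}}\le\min\Big\{1,\log\frac{\tilde J_e}{\tilde J_{\bar e}}\Big\}.$$
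The $t_e$ sum to at most $K$ around each cycle. By the isoperimetric and Cauchy–Schwarz inequalities, twice the absolute signed area is at most $(K/2\pi)\sum_e|\nabla_eu|^2/t_e$. Summing with the cycle weights proves (16).

Let $\alpha=\arctan K_1$ and $\mathbb H=\{w:-\alpha<\arg w<\pi-\alpha\}$. By (16), $w\|u\|^2+\mathcal E(u)\in\mathbb H$ whenever $w\in\mathbb H$ and $u\ne0$. So there is a unique $u$ with $u_y=1$ and $(w-\tilde L)u=0$ away from $y$. For this $u$,
$$\psi(w)=\pi_y\big((w-\tilde L)u\big)_y=w\|u\|^2+\mathcal E(u),$$
first for $\operatorname{Re}w>0$ and then by analytic continuation. Thus $\psi$ maps the half-plane $\mathbb H$ holomorphically into itself.

Hyperbolic distance in $\mathbb H$ bounds the difference of log-moduli. Applying the Schwarz–Pick lemma to the points $\omega$ and $i\omega$ gives
$$\frac{\psi(\omega)}{|\psi(i\omega)|}\le\frac{\tan(\alpha/2+\pi/4)}{\tan(\alpha/2)}\le6K_1. \tag{17}$$

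**Estimating $A$.** Write $\Psi=|\psi(i\omega)|$, and split $A=A_{\rm short}+A_{\rm long}$ at $t=\pi/\omega$. By (17),
$$\nu(t>\pi/\omega)\le\frac{\psi(\omega)}{1-e^{-\pi}}\le6.3K_1\Psi .$$
Also $\int|1-e^{-i\omega t}|^2\nu(dt)=2\operatorname{Re}\psi(i\omega)\le2\Psi$. Cauchy–Schwarz gives $A_{\rm long}\le3.6\sqrt{K_1}\,\Psi$.

The function $1-\cos v+\sin v$ is at least $|1-e^{-iv}|$ on $[0,\pi]$, and at least $-|1-e^{-iv}|$ everywhere. Hence
$$A_{\rm short}\le\operatorname{Re}\psi(i\omega)+\operatorname{Im}\psi(i\omega)+A_{\rm long}\le\sqrt2\,\Psi+A_{\rm long}.$$
Therefore $A\le9\sqrt{K_1}\,\Psi$, which proves (14).

**The two limits.** By (15), $\chi_y=\mathbf E[(\theta-\bar\theta)W;\text{loud}]$, where
$$\bar\theta=\frac{\mathbf E[\theta(1-e^{-i\omega\tau});\text{silent}]}{\psi(i\omega)} .$$
As $\omega\to0$, $\bar\theta$ tends to a number in $[0,1]$. Thus $|\chi_y|\le(1+o(1))\sqrt{JS}$, which gives the low-frequency bound.

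As $\omega\to\infty$, $\Delta_e$ tends to $1$ on opening edges, $-1$ on closing edges, and $0$ on hidden edges. The numerator of (1) has limit at most $J^2$, and its denominator has limit $2J$.

**Sharpness.** Take a chain $0\rightleftharpoons\cdots\rightleftharpoons k$ with forward rates proportional to $x$. Add a one-way hidden ring of length $m$ through $0$, with unit exit rates from its other states. Let $\Phi$ be its flux. Attach one open state to $0$, with opening rate $\eta$ and closing rate $1$.

As $\eta\to0$, the value $\Delta$ on the opening edge tends to $i\omega/(1+i\omega)$, and $g=O(\eta)$ on the closed states. Hence $S\sim2J|\Delta|^2$. Equation (13) on the closed states gives $g_0\psi(i\omega)=J\Delta$, with $\psi$ taken at state $0$. Multiplying (13) by $\pi_l$ and summing over each terminal segment of the chain gives
$$\sum_eJ_e\theta_e\Delta_e=-i\omega\sum_{l=1}^kl\,\pi_lg_l .$$

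Make the chain fast, so that $g_l/g_0\to1$. Let state $k$ hold nearly all of the chain's stationary mass $\Pi$. In these limits
$$\frac{F(\omega)}J\to\frac{k^2}2\left|\frac{\omega\Pi}{i\omega\Pi+\Phi\big(1-(1+i\omega)^{1-m}\big)}\right|^2. \tag{18}$$
The rate of entry into the ring sets $\Phi/\Pi$ freely. Omitting the ring gives the limit $k^2/2$ with $K=0$. Taking $\Phi/\Pi$ small handles every bounded range of $m$.

For large $m$, put $\delta=m^{-1/2}$ and choose $\omega$ so that $(m-1)\arctan\omega=2\pi-\delta$. Then $(1+i\omega)^{1-m}=\varrho e^{i\delta}$ with $\varrho=1-O(1/m)$. Choose $\omega\Pi/\Phi=\varrho\sin\delta$. The modulus in (18) becomes
$$\frac{\varrho\sin\delta}{1-\varrho\cos\delta}\ge c\sqrt m .$$
This completes the proof. ∎

## IV. Discussion

The superadditivity seen in [1] is a small instance of a general effect, which has different causes for weak and strong signals.

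For weak signals, each state with a sensitive exit contributes a bounded amplitude, and the amplitudes add before they are squared. At high frequency the hidden contributions vanish, and $F$ is at most $J/2$ however many edges are sensitive. At low frequency $F$ can have order $k^2J$. This explains how sensitive edges acting together can favor slow inputs, as observed in [1]. Exceeding the order $k^2J$ requires a driven hidden cycle and a nonzero frequency.

For strong signals, the input loads and releases desensitized states on nested time scales. Each release concentrates the openings further in time, and the same binding steps serve every level. Steady-state sensitivity therefore does not determine the information in an opening, even under detailed balance.

Several limitations remain. Theorem 1 is informative mainly at high contrast, because its remainder does not vanish as $r\to1$. The receptors of Theorem 2 open rarely, have widely separated rates, and need rapidly switched inputs. They establish the order of the limit and are not proposed as models of known proteins. Finally, we have not determined the exact leading constant: with enough states, the coefficient of $\log r$ lies between $\binom k2+1$ and $k^2$.

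## References

[1] G. R. Hessler, A. W. Eckford, and P. J. Thomas, "Linear noise approximation of intensity-driven signal transduction channels," arXiv:1908.10897, 2019.

[2] P. J. Thomas and A. W. Eckford, "Capacity of a simple intercellular signal transduction channel," *IEEE Trans. Inf. Theory*, vol. 62, pp. 7358–7382, 2016.

[3] P. J. Thomas and A. W. Eckford, "Shannon capacity of signal transduction for multiple independent receptors," in *Proc. IEEE ISIT*, pp. 1804–1808, 2016.

[4] A. W. Eckford and P. J. Thomas, "The channel capacity of channelrhodopsin and other intensity-driven signal transduction receptors," arXiv:1804.04533, 2018.

[5] A. W. Eckford, K. A. Loparo, and P. J. Thomas, "Finite-state channel models for signal transduction in neural systems," arXiv:1609.05517, 2016.

[6] J. A. Owen and J. M. Horowitz, "Size limits sensitivity in all kinetic schemes," arXiv:2112.07777, 2021.

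[7] M. E. Hellman and T. M. Cover, "Learning with finite memory," *Ann. Math. Statist.*, vol. 41, pp. 765–782, 1970.

[8] A. Dechant, "Finite-frequency fluctuation-response inequality," arXiv:2510.15228, 2025.

[9] E. Kwon, H.-M. Chun, H. Park, and J. S. Lee, "Nonequilibrium fluctuation-response theory in the frequency domain," arXiv:2605.05038, 2026.

[10] M. Reinhardt, A. J. Tjalma, A.-L. Moor, C. Zechner, and P. R. ten Wolde, "Mutual information rate – linear noise approximation and exact computation," arXiv:2508.21220, 2025.

[11] S. Verdú, "On channel capacity per unit cost," *IEEE Trans. Inf. Theory*, vol. 36, pp. 1019–1030, 1990.

[12] V. Anantharam and S. Verdú, "Bits through queues," *IEEE Trans. Inf. Theory*, vol. 42, pp. 4–18, 1996.

[13] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*. Springer, 1984.

[14] E. B. Fabes and C. E. Kenig, "Examples of singular parabolic measures and singular transition probability densities," *Duke Math. J.*, vol. 48, pp. 845–856, 1981.

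[15] N. Ohga, S. Ito, and A. Kolchinsky, "Thermodynamic bound on the asymmetry of cross-correlations," *Phys. Rev. Lett.*, vol. 131, 077101, 2023.
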